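# The price of an unfinished stage: sharp violation bounds for scenario programs with a partially removed support set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the removal scheme that discards $r$ scenarios from a fully-supported convex program in $d$ variables by repeatedly removing the support set. If $d$ does not divide $r$, the last support set is removed only in part. The available guarantee then rounds $r$ up to a multiple of $d$, and the unrounded guarantee is known only under an additional assumption. We ask how much violation an unfinished stage can actually produce. We first show that the unrounded guarantee holds for all programs if and only if $r$ leaves remainder $0$ or $1$ on division by $d$. We then determine the worst case in high dimension. With $m$ samples, $q_1$ complete stages and a fraction $\theta$ of a further stage, it has a sharp threshold at the violation level $(q_1+f(\theta))d/m$. The function $f$ is defined by an inequality between two relative entropies. It lies strictly between the unrounded value $1+\theta$ and the rounded value $2$, and always within $0.05$ of the former.

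## 1. Introduction

A decision computed from finitely many samples of an uncertain constraint may violate the next sample. The scenario approach bounds the probability of this event without knowledge of the sampling distribution. For a convex program with $d$ variables, the bound of Campi and Garatti (2008) is a binomial sum with $d$ terms. If $r$ samples are discarded to improve the cost, the bounds of Calafiore (2010) and Campi and Garatti (2011) have $r+d$ terms and an additional combinatorial factor. Clarkson et al. (2020) study the expected violation under arbitrary removal rules.

Romao et al. (2023a) eliminated the combinatorial factor for a cascade that removes a whole support set at each stage, so that $r$ is a multiple of $d$. Romao et al. (2021, 2023b) allowed any $r$ by letting the last stage remove only the support scenarios with the smallest labels. Their general bound charges this stage as though it were complete. They recover the sum with $r+d$ terms by assuming that a support scenario is violated by every solution computed from the remaining scenarios. Calafiore (2026a) revisits the cascade and notes that the rounded bound can be conservative, but does not sharpen it.

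The rounding comes from the size of a compression set, and a large compression set need not entail a large violation. We therefore ask for the worst-case violation of the scheme itself. The answer is given by neither of the two known formulas. Removing one scenario in the last stage costs exactly one binomial term, while removing between $2$ and $d-1$ costs more than one term each. In high dimension we identify the cost to leading order. For example, when $r=d/2$, the number of samples needed for violation level $\epsilon$ is asymptotically about $1.53\,d/\epsilon$. The rounded bound asks for $2d/\epsilon$, and $1.5\,d/\epsilon$ samples can fail with probability tending to one.

The upper bound uses a change of intensity, as in the theory of Poisson stopping sets (Zuyev (1999); Last and Molchanov (2026)), applied to the last two stages in both orders. The matching programs use random codes with backward decoding (Willems and van der Meulen (1985)). An entropy constraint of a similar kind appears in Gossner et al. (2006).

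Section 2 describes the scheme and the known bound. Section 3 presents the main results, and Section 4 concludes. The appendices prove the two halves of the threshold theorem.

## 2. Problem statement

Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space, let $\mathcal X\subset\mathbb R^d$ be closed and convex, and let $g(\cdot,\delta)$ be convex for each $\delta\in\Delta$. For a finite collection $J$ of scenarios, define

$$z^\star(J)=\operatorname*{argmin}_{x\in\mathcal X}\ \{c^\top x:\ g(x,\delta)\le 0\text{ for all }\delta\in J\}.\tag{1}$$

We write $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$ for the probability of violation and $Z(J)=\{\delta:g(z^\star(J),\delta)>0\}$ for the violation set. As usual, these objects are assumed measurable.

**Definition 1 (Support set)** *The support set $\operatorname{supp}(J)$ consists of the $\delta\in J$ with $z^\star(J\setminus\{\delta\})\ne z^\star(J)$.*

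**Assumption 1** *For every finite $J$, problem (1) has a unique solution and a feasible set with non-empty interior. It is fully-supported: for every $n\ge d$, a sample of $n$ i.i.d. scenarios almost surely has exactly $d$ support scenarios.*

Under Assumption 1, almost surely, for all subsets $B\subset J$ of a sample with $|B|=d$,

$$B=\operatorname{supp}(J)\iff J\cap Z(B)=\emptyset,\tag{2}$$

and in this case $z^\star(B)=z^\star(J)$. Indeed, the right-hand side implies $\operatorname{supp}(J)\subset B$. Conversely, deleting a non-support scenario preserves the solution and all $d$ support scenarios, so the non-support scenarios can be deleted one at a time.

Let $S=\{\delta_1,\dots,\delta_m\}$ be i.i.d., let $r=q_1d+q_2$ with $0\le q_2<d$, and let $m\ge r+d$. The scheme of Romao et al. (2021) is

$$S_0=S,\qquad S_{k+1}=S_k\setminus\operatorname{supp}(S_k)\quad(0\le k<q_1),\qquad x^\star(S)=z^\star(S_{q_1}\setminus\bar R),\tag{3}$$

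where $\bar R$ consists of the $q_2$ scenarios of $\operatorname{supp}(S_{q_1})$ with the smallest labels. We take the labels to be the sampling indices; any ordering chosen independently of the scenario values is equivalent. Given the unordered sample, $\bar R$ is then a uniformly random $q_2$-subset of $\operatorname{supp}(S_{q_1})$.

Our object of study is

$$\beta(m,d,r,\epsilon)=\sup\ \mathbb P^m\{V(x^\star(S))>\epsilon\},$$

where the supremum is over all programs in $d$ variables and all distributions satisfying Assumption 1. We compare it with

$$T_n(m,\epsilon)=\sum_{i=0}^{n-1}\binom mi\epsilon^i(1-\epsilon)^{m-i},$$

the upper tail of the $\mathrm{Beta}(n,m-n+1)$ distribution.

**Theorem 2 (Romao et al. (2021, 2023a,b))** *Let $\lceil r\rceil_d=d\lceil r/d\rceil$ and $m>\lceil r\rceil_d+d$. Then $\beta(m,d,r,\epsilon)\le T_{\lceil r\rceil_d+d}(m,\epsilon)$.*

## 3. Main results

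We begin with two tools. The first separates the complete stages from the unfinished one, using the moment argument of Campi and Garatti (2008).

**Proposition 1** *Let Assumption 1 hold and let $n=q_1d>0$. Put $\Omega=\bigcup_{k<q_1}Z(S_k)$ and $W=\mathbb P(\Omega)$. Then $W\sim\mathrm{Beta}(n,m-n+1)$. Given the scenarios removed in the complete stages and their indices, $S_{q_1}$ is an i.i.d. sample from $\mathbb P'=\mathbb P(\cdot\mid\Omega^c)$. Assumption 1 holds for $\mathbb P'$, and the violation $V'$ of $x^\star(S)$ under $\mathbb P'$ satisfies*

$$1-V(x^\star(S))\ge(1-W)(1-V').\tag{4}$$

**Proof** By (2), disjoint $d$-subsets $B_0,\dots,B_{q_1-1}$ of $S$ are the successive support sets exactly when $B_k\cap Z(B_i)=\emptyset$ for $i<k$ and the other $m-n$ scenarios avoid $\bigcup_kZ(B_k)$. This gives the conditional law. It also shows that $W$ has law $\binom mn(1-w)^{m-n}\nu(dw)$, where $\nu$ does not depend on $m$. This law has mass one for every $m\ge n$, which determines the moments of $\nu$ and forces $\nu(dw)=nw^{n-1}dw$. Assumption 1 is inherited because $\mathbb P'\ll\mathbb P$. Inequality (4) follows by counting all of $\Omega$ as violated. ■

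The second tool constructs programs from algorithms.

**Definition 3 (Search)** *Consider $N$ cells, each occupied or empty. A search inspects distinct cells one at a time, chooses each cell as a function of the previous answers, and stops when it has found $d$ occupied cells.*

Calafiore (2026b) represents LP-type decision rules on a finite list by linear programs of unrestricted dimension. Here we need exactly $d$ variables, and full support at every sample size.

**Proposition 2** *For every search there is a program in $d$ variables satisfying Assumption 1, with $\mathbb P$ uniform on $\Delta=\{1,\dots,N\}\times[0,1]^d$, that has the following property. Regard the first component of a scenario as its cell. Suppose that $|J|\ge d$ and that the scenarios of $J$ occupy distinct cells. Then $\operatorname{supp}(J)$ consists of the scenarios found by the search, and $Z(J)$ contains every empty cell that it inspects.*

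**Proof** Let $h$ be the list of occupied cells found so far. Choose a bijection $\pi_h$ of $\{1,\dots,N\}$ that assigns the values $N,N-1,\dots$ to the uninspected cells, in the order in which they would be inspected after the last find if all were empty. For lists that cannot occur, choose $\pi_h$ arbitrarily.

Say that the box $\prod_{l<k}[3n_l,3n_l+1]$ encodes the list $(i_1,\dots,i_{k-1})$ determined by $\pi_{(i_1,\dots,i_{l-1})}(i_l)=n_l$. These boxes are disjoint. Hence there are smooth functions $\phi_{k,i}:\mathbb R^{k-1}\to[3,\infty)$ equal to $3\pi_h(i)$ on the box encoding $h$. Let $\chi$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. For $\delta=(i,u)$ and $y_{<k}=(y_1,\dots,y_{k-1})$, define recursively

$$\psi_k(\delta,y_{<k})=\big(\phi_{k,i}(y_{<k})+u_k\big)\prod_{l<k}\chi\big(y_l-\psi_l(\delta,y_{<l})\big).$$

*(Convexity)* We make the constraints $y_k\ge\psi_k(\delta,y_{<k})$ convex by a triangular change of variables. For $k=1,\dots,d$ in turn, put

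$$Q_k(x)=K_k\sum_{l<k}(1+x_l)^2,\qquad y_k(x)=x_k-Q_k(x),\qquad F_k(x_{<k},\delta)=Q_k(x)+\psi_k(\delta,y_{<k}(x)).$$

On the previously chosen box $\prod_{l<k}[0,M_l]$, the first and second derivatives of the last term are bounded uniformly in $\delta$ and do not depend on $K_k$. Choose $K_k>0$ so large that every $F_k(\cdot,\delta)$ is convex and coordinatewise non-decreasing there. Then choose $M_k>\sup F_k$.

Take $\mathcal X=\prod_k[0,M_k]$, $c=(1,\dots,1)$ and $g(x,\delta)=\max_k\{F_k(x_{<k},\delta)-x_k\}$. Outside its box, $F_k$ is extended by the supremum of its tangent planes. Points of $\mathcal X$ near $(M_1,\dots,M_d)$ are always feasible, so the feasible set has non-empty interior.

Define $x_k^*=\max_{\delta\in J}F_k(x^*_{<k},\delta)$ recursively, with $x^*=0$ if $J$ is empty. This point is feasible. By monotonicity and induction, it lies coordinatewise below every feasible point, so it is the unique solution. For non-empty $J$, it satisfies

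$$y_k^*=\max_{\delta\in J}\psi_k(\delta,y^*_{<k}).\tag{5}$$

*(Full support)* Consider at least $d$ i.i.d. scenarios, and suppose that the maxima before step $k$ were attained uniquely. At step $k$, the earlier maximisers have value zero. Every other scenario has a positive value involving a fresh continuous variable $u_k$. Thus the maximum is almost surely attained by a single new scenario. Deleting it preserves $y^*_{<k}$ and lowers $y_k^*$, whereas deleting a scenario that is never a maximiser changes nothing. There are therefore exactly $d$ support scenarios.

*(Simulation)* Suppose that the cells are distinct. Values $3\pi_h(i)+u_k$ belonging to different cells differ by at least $2$. By induction, all factors $\chi$ of a scenario not yet selected equal one, and (5) selects the next scenario found by the search. Now take $\delta$ in an empty cell inspected between finds $k-1$ and $k$. It ranks below the maximiser at each step before $k$, and above it at step $k$. Hence $\psi_k(\delta,y^*_{<k})>y_k^*$, that is, $\delta\in Z(J)$. ■

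### 3.1. Validity of the unrounded bound

**Theorem 4** *Let $m\ge r+d$ and $\epsilon\in(0,1)$.*

*a) If $q_2\in\{0,1\}$, then $\beta(m,d,r,\epsilon)=T_{r+d}(m,\epsilon)$.*

*b) If $2\le q_2\le d-1$, then $\beta(m,d,r,\epsilon)>T_{r+d}(m,\epsilon)$.*

The case $q_2=0$ is that of Romao et al. (2023a). Item a) shows that no rounding is needed for $d=2$, even when the last two support sets are disjoint, as in Figure 1b of Romao et al. (2021).

**Proof** *Item a), upper bound.* First let $q_1=0$. For $q_2=0$, Proposition 1 applied to a single stage shows that the violation is $\mathrm{Beta}(d,m-d+1)$. For $q_2=1$, we use the observation behind the sampling lemma of Gärtner and Welzl (2001): $\delta_i$ is of support exactly when it belongs to $Z(S\setminus\{\delta_i\})$. Thus

$$\mathbb P^m\{V(x^\star(S))>\epsilon\}=\frac md\,\mathbb E\big[\xi\,\mathbf 1\{\xi>\epsilon\}\big]=T_{d+1}(m,\epsilon),\qquad \xi\sim\mathrm{Beta}(d,m-d).$$

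For $n=q_1d>0$, the factors on the right of (4) are therefore independent, with laws $\mathrm{Beta}(m-n+1,n)$ and $\mathrm{Beta}(m-r-d+1,d+q_2)$. Their product has law $\mathrm{Beta}(m-r-d+1,r+d)$, which gives $\beta\le T_{r+d}$.

*Item a), lower bound.* Here and in item b), we use uniform samples on $[0,1]$ and searches that scan subintervals from left to right. We bound the probability that the final search scans a length of at least $\epsilon$. To pass to $\beta$, enlarge the designated intervals slightly to rational lengths, divide $[0,1]$ into $N$ equal cells compatible with them, and apply Proposition 2. The probabilities below are continuous in the lengths. Shared cells, and the length of the $d$ occupied cells, are negligible as $N\to\infty$.

A plain scan of $[0,1]$ removes scenarios from $[0,\epsilon]$ as long as at least $d$ remain there. The final search therefore passes $\epsilon$ whenever $[0,\epsilon]$ initially holds at most $r+d-1$ scenarios. Hence $\beta\ge T_{r+d}$.

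*Item b).* Take disjoint intervals $G,H,E,C,C'$ and put $U=G\cup H\cup E$. For small $s,\eta>0$, let their lengths satisfy

$$|C|=|C'|=s,\qquad |U|=\epsilon-s,\qquad |E|=\eta|U|,\qquad |G|=|H|.$$

The search starts with $G$ and continues as follows.

- If $G$ holds exactly one scenario, it scans $C$. It then scans $H,E,C'$ if $C$ is occupied, and $E,H,C'$ if $C$ is empty.
- Otherwise it scans $H,E$. It then scans $C,C'$ if $G\cup H$ is occupied, and $C',C$ if $G\cup H$ is empty.

The rest of $[0,1]$ comes last. The first length $\epsilon$ in the scan is thus $U\cup C'$ if $G\cup H$ is empty, and $U\cup C$ otherwise. Let $\mathcal L$ be the event that, in the final search, this set holds at most $d-1$ scenarios.

Let $\mathcal E_0$ be the event that $U\cup C\cup C'$ initially holds at most $r+d-1$ scenarios. As above, $\mathcal E_0\subset\mathcal L$. Let $\mathcal E_C$ be the event that $U$ holds exactly $r+d-1$ scenarios, $C$ holds one and $C'$ holds none. Define $\mathcal E_{C'}$ symmetrically. These two events have the same probability $e_s$, and $e_s/s$ has a positive limit as $s\to0$. Counting scenarios in $U\cup C$ gives

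$$T_{r+d}(m,\epsilon)=\Pr(\mathcal E_0)+e_s+O(s^2).$$

Let $\mathcal G$ be the event that exactly $d-1$ scenarios of $U$ survive, all of them in $E$. On $\mathcal E_C$, the event $\mathcal G$ implies $\mathcal L$. On $\mathcal E_{C'}$, all $r$ removals come from $U$, so the complement of $\mathcal G$ implies $\mathcal L$. Consequently,

$$\Pr(\mathcal L)-T_{r+d}(m,\epsilon)\ge e_s\big[\Pr(\mathcal G\mid\mathcal E_C)-\Pr(\mathcal G\mid\mathcal E_{C'})\big]-O(s^2).\tag{6}$$

The bracket does not depend on $s$. It suffices to show that it is positive for small $\eta$.

Couple the two conditional experiments by using the same labels and the same scenarios in $U$. The event $\mathcal G$ requires at least $d-1$ scenarios in $E$, and the probability of more than $d-1$ is $O(\eta^d)$. Suppose that there are exactly $d-1$, so that $\mathcal G$ fails if any of them is removed.

The two cascades remove the same scenarios until a removal stage at which $G$ holds exactly one. If such a stage occurs under $\mathcal E_{C'}$ with $E$ still intact, its support set consists of that scenario and the $d-1$ in $E$. At least two are removed, so $\mathcal G$ fails. Hence $\mathcal G$ under $\mathcal E_{C'}$ implies $\mathcal G$ under $\mathcal E_C$.

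Finally, with probability of order $\eta^{d-1}$, the counts in $G,H,E$ are $q_1d+1$, $q_2-1$ and $d-1$. Then $\mathcal G$ fails under $\mathcal E_{C'}$. Under $\mathcal E_C$, the set $\operatorname{supp}(S_{q_1})$ contains all $q_2$ remaining scenarios of $G\cup H$, because $q_2+1\le d$. They form $\bar R$ with probability $\binom d{q_2}^{-1}$, and then $\mathcal G$ holds. The bracket in (6) is therefore at least a positive multiple of $\eta^{d-1}$, less $O(\eta^d)$. ■

### 3.2. The sharp threshold in high dimension

We now quantify the failure in item b). Let

$$D(s\|t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$$

be the binary relative entropy. For $\theta\in(0,1)$ and $p,a\in[0,1]$, write

$$b=(1-\theta)p,\qquad v=1+a-b,$$

and define

$$f(\theta)=\max\big\{v:\ p\in[0,1],\ a\in(0,1],\ D(p\|a)\le D(b\|a/v)\big\}.\tag{7}$$

The variables describe the last two programs in (3). In units of $d/m$, their violation sets have probabilities $1$ and $v$, with overlap $a$. A fraction $b$ of the first support set is shared with the second, and a fraction $p$ is either shared or violated by the final solution.

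**Theorem 5** *Fix $q_1\ge0$, $\theta\in(0,1)$ and $t>0$. Let $d\to\infty$ with $q_2/d\to\theta$, $m/d\to\infty$ and $m\epsilon/d\to q_1+t$.*

*a) If $t>f(\theta)$, then $\beta(m,d,r,\epsilon)\to0$.*

*b) If $t<f(\theta)$, then $\beta(m,d,r,\epsilon)\to1$.*

**Proof** See Appendices A and B. ■

The value $f(\theta)$ is easy to compute. Since $1-a/v=(1-b)/v$, the difference $D(p\|a)-D(b\|a/v)$ equals

$$\Phi(p,a)=\theta p\log\frac pa+(1-p)\log\frac{1-p}{1-a}-b\log(1-\theta)-\log v.\tag{8}$$

With the usual conventions at zero, $\Phi$ is convex and lower semicontinuous on $[0,1]^2$. Thus $f(\theta)=\max\{v:\Phi\le0\}$ is the value of a convex program in two variables. Points with $a=0$ have $v\le1$ and, by the next result, do not affect it.

**Proposition 3** *For every $\theta\in(0,1)$,*

$$1+\theta<f(\theta)<\min\{2,\ 1.05+\theta\}.$$

*Moreover, $f(\theta)$ is the supremum of $v$ over the points of $(0,1)^2$ with $\Phi<0$.*

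**Proof** Put $\omega(\theta)=\log(1+\theta)+(1-\theta)\log(1-\theta)$. Expansion gives

$$(1+\theta)\,\omega(\theta)=\sum_{n\ge3}\Big(\frac{2}{n(n-2)}+\frac{(-1)^n}{n(n-1)}\Big)\theta^n>0.\tag{9}$$

Along $(p,a)=(1-s,\,1-(1-\theta)s/2)$ we have $v>1+\theta$, and $\Phi\to-\omega(\theta)<0$ as $s\downarrow0$. This proves the lower bound and, by convexity, the last assertion. The value $v=2$ requires $(p,a)=(0,1)$, where $\Phi=\infty$, so $f(\theta)<2$.

For the remaining bound, use $s\log(s/t)\ge s(1+\log w)-wt$. Take $w=1$ in the first term of (8), and $w=(1+y)/(1-\theta)$ with $y=\theta^{3/2}$ in the second. Write $e=v-1-\theta$, so that $\log v\le\log(1+\theta)+e/(1+\theta)$. Collecting terms,

$$\Phi\ge\frac{\theta(1+\theta^{1/2}+\theta^{3/2}+\theta^2)}{1-\theta^2}\,e-\omega(\theta)+(1-p)\big[\log(1+y)-y-\theta\log(1-\theta)-\theta^2\big].$$

The bracket is at least $-y^2/2+\theta^3/2=0$. Therefore

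$$f(\theta)-1-\theta\le\frac{(1-\theta^2)\,\omega(\theta)}{\theta(1+\theta^{1/2}+\theta^{3/2}+\theta^2)}.\tag{10}$$

The denominator is at least $4\theta^2$, by the inequality of arithmetic and geometric means. The first two coefficients in (9) are $1/2$ and $1/3$, and the others are at most $1/8$. The right-hand side of (10) is thus at most $\frac\theta4\big(\frac12-\frac\theta6-\frac{5\theta^2}{24}\big)$. This is largest at $\theta=2/3$, where it equals $4/81<0.05$. ■

**Remark 6** *For $1+\theta<t<f(\theta)$, the unrounded expression $T_{r+d}$ tends to zero while $\beta$ tends to one. For $f(\theta)<t<2$, the bound of Theorem 2 tends to one while $\beta$ tends to zero. At $\theta=1/2$, the point $(p,a)=(0.75,0.9)$ is feasible, and together with (10) this gives $1.525\le f(1/2)\le1.539$.*

## 4. Conclusion

We have determined when the cascade with a partially removed support set satisfies the bound with $r+d$ terms, and found its worst-case violation level in high dimension. An unfinished stage carries a surcharge of order $d$ over the number of scenarios it removes. This surcharge is asymptotically below $0.05\,d$, whereas rounding charges up to $d-1$.

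The upper bounds use full support and labels that are independent of the scenario values. The extremal programs depend on $m$ and are not meant to resemble applications; they show that no distribution-free analysis of this scheme can do better. The exact value of $\beta$ for fixed $d$ and $q_2\ge2$ remains open.

## Appendix A. Proof of Theorem 5, item a)

The first step gives finite-sample inequalities for a single unfinished stage. The second optimises them and restores the complete stages.

### First step: exposing the two support sets in both orders

Let $q_1=0$, $0<q_2<d$, $m>2d$, $\theta_d=q_2/d$ and $\mu=m\mathbb P$. Write

$$B=\operatorname{supp}(S),\quad B'=\operatorname{supp}(S\setminus\bar R),\quad I=B\cap B',\quad A=B\setminus B',\quad A'=B'\setminus B,$$

and put $Z=Z(B)$, $Z'=Z(B')$. The following are functions of $(I,A,A')$:

$$a=\frac{\mu(Z\cap Z')}d,\qquad a_0=\frac{\mu(Z\setminus Z')}d,\qquad a_1=\frac{\mu(Z'\setminus Z)}d,$$

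$$b=\frac{|I|}d,\qquad j=\frac{|A\cap Z'|}d,\qquad k=\frac{|A\setminus Z'|}d.$$

They satisfy $b+j+k=1$ and $mV(x^\star(S))/d=a+a_1$. For positive parameters, with $\tau<1$, define the affine functions

$$\begin{aligned}\ell_{\lambda,\lambda',\tau}&=\log\lambda-\lambda(a+a_0)+(1-b)\log\lambda'-\lambda'a_1+j\log\tau+b\log(1-\tau),\\ \ell'_{\gamma,\alpha,\alpha'}&=\log\gamma-\gamma(a+a_1)+j\log\alpha-\alpha a+k\log\alpha'-\alpha'a_0.\end{aligned}$$

**Proposition 4** *Under Assumption 1, for every member $\ell$ of either family and every $\eta>0$,*

$$\mathbb P^m\{\ell-\ell_{1,1,\theta_d}>\eta\}\le(d+1)\sqrt{2d+1}\;e^{-\eta d}.\tag{11}$$

**Proof** Let $\Lambda=\sum_{n\ge0}\mu^{\otimes n}/n!$, regarded as a measure on finite subsets of $\Delta$. Call a triple $(I,A,A')$ admissible if $B=I\cup A$ and $B'=I\cup A'$ have size $d$ and $A'\cap Z=\emptyset$.

*(The density)* Put $n=|B\cup B'|$ and $u=\mathbb P(Z\cup Z')$. By (2), an admissible triple contained in $S$ is the realised one exactly when the other scenarios avoid $Z\cup Z'$ and $A\cap Z'\subset\bar R\subset A$. The density of the realised triple with respect to $\Lambda^{\otimes3}$ is therefore

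$$\frac{m!}{(m-n)!\,m^n}(1-u)^{m-n}\cdot\binom{kd}{q_2-jd}\Big/\binom d{q_2}$$

on admissible triples, and zero elsewhere.

The first factor, multiplied by $e^{mu}$, is largest at $u=n/m$. Its value there is $s_{m-n}/s_m$, where $s_i=i^ie^{-i}/i!$. Since $s_i\sqrt i$ is increasing, this is at most $\sqrt{m/(m-n)}\le\sqrt{2d+1}$.

For the second factor, note that $\binom{kd}{q_2-jd}\theta_d^{q_2-jd}(1-\theta_d)^{kd-q_2+jd}\le1$. Also, $q_2$ is the mode of the $\mathrm{Binomial}(d,\theta_d)$ law and has probability at least $1/(d+1)$. The second factor is thus at most $(d+1)\theta_d^{jd}(1-\theta_d)^{bd}$.

The density is therefore at most $(d+1)\sqrt{2d+1}\exp(d\,\ell_{1,1,\theta_d})$, and (11) will follow from

$$\int_{\text{admissible}}e^{d\ell}\,\mathrm d\Lambda^{\otimes3}\le1.\tag{12}$$

*(A Poisson inequality)* For $\Lambda$-almost every $F$ and every bounded measurable $\varphi\ge0$, we claim that

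$$\int\mathbf 1\{|F\cup C|\ge d,\ C\subset\operatorname{supp}(F\cup C)\}\prod_{\delta\in C}\varphi(\delta)\,\exp\Big(-\int_{Z(F\cup C)}\varphi\,\mathrm d\mu\Big)\,\Lambda(\mathrm dC)\le1.\tag{13}$$

Let $\Pi$ be a Poisson process of intensity $\varphi\mu$. The Mecke formula (Last and Penrose (2017), Chapter 4) states that, for $h\ge0$,

$$\mathbb E\sum_{C\subset\Pi}h(C,\Pi\setminus C)=\int\mathbb E\,h(C,\Pi)\prod_{\delta\in C}\varphi(\delta)\,\Lambda(\mathrm dC).$$

Hence the integral in (13) is the expected number of $C\subset\Pi$ that satisfy the indicator and $\Pi\cap Z(F\cup C)=\emptyset$. Property (2) applies because $\varphi\mu\ll\mathbb P$. It forces $C=\operatorname{supp}(F\cup\Pi)\setminus F$, so there is at most one such $C$. This proves (13).

Below we also use the fact that integrating two sets against $\Lambda^{\otimes2}$ is the same as integrating their union against $\Lambda$ and summing over its splittings.

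*(First family)* Fix $B$ and write

$$\tau^{jd}(1-\tau)^{bd}=\sum_{M:\ A\cap Z'\subset M\subset A}\tau^{|M|}(1-\tau)^{d-|M|}.$$

For fixed $M\subset B$, the condition in this sum implies $B'=\operatorname{supp}((B\setminus M)\cup A')$, by (2). In particular, $A'$ determines $I$. Apply (13) with $F=B\setminus M$ and $\varphi=\lambda'\mathbf 1_{Z^c}$. It bounds by one the integral over $A'$, summed over $I$, of $(\lambda')^{(1-b)d}e^{-\lambda'a_1d}$. The weights of the sets $M\subset B$ sum to one. Finally, $\lambda^de^{-\lambda\mu(Z)}$ integrates over $B$ to at most one, by (13) with $F=\emptyset$ and $\varphi=\lambda$.

*(Second family)* Fix $B'$. Admissibility and (2) give $B=\operatorname{supp}(B'\cup A)$, so $A$ determines $I$. Apply (13) with $F=B'$ and $\varphi=\alpha\mathbf 1_{Z'}+\alpha'\mathbf 1_{(Z')^c}$. It bounds by one the integral over $A$, summed over $I$, of $\alpha^{jd}(\alpha')^{kd}e^{-(\alpha a+\alpha'a_0)d}$. The remaining factor $\gamma^de^{-\gamma\mu(Z')}$ integrates over $B'$ to at most one. This proves (12) for both families. ■

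### Second step: optimising the parameters

Consider any non-negative vector $(a,a_0,a_1,b,j,k)$ with $b+j+k=1$ at which $\ell\le\ell_{1,1,\theta}$ for all members of both families. The first family is then maximised at $(1,1,\theta)$. Setting its derivatives to zero and writing $p=j+b$, we obtain

$$a_0=1-a,\qquad a_1=1-b,\qquad j=\theta p,\qquad b=(1-\theta)p,\qquad k=1-p.$$

In particular, $a+a_1=v$. The supremum of the second family is

$$-\log v-1+j\log(j/a)-j+k\log(k/a_0)-k.$$

Subtracting $\ell_{1,1,\theta}=-(2-b)+j\log\theta+b\log(1-\theta)$ leaves exactly $\Phi(p,a)$. Hence $\Phi(p,a)\le0$ and $a+a_1\le f(\theta)$.

Fix $t'\in(f(\theta),t)$ and restrict attention to vectors with $a+a_1\ge t'$. We have shown that the closed sets $\{\ell-\ell_{1,1,\theta}\le2\eta\}$, taken over all $\ell$ and all $\eta>0$, have empty intersection. Those with $\ell=\ell_{1/2,1/2,\theta}$ are compact. So finitely many of them, with a common $\eta$, already have empty intersection.

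Since $\ell_{1,1,\theta_d}\to\ell_{1,1,\theta}$ uniformly, (11) and a union bound give

$$\mathbb P^m\{mV(x^\star(S))\ge t'd\}=O(d^{3/2}e^{-\eta d}),$$

uniformly over programs and over $m>2d$. This settles the case $q_1=0$.

For $q_1>0$, apply this estimate conditionally to $V'$ in Proposition 1, with sample size $m-q_1d\sim m$. The beta law of $W$ gives $mW/d\to q_1$ in probability, and (4) gives $V(x^\star(S))\le W+V'$. The result follows. ■

## Appendix B. Proof of Theorem 5, item b)

We construct a search that detects whether the partial removal has taken place. Before the removal, it uses its choice of cells to record information about the scenarios it has found. After the removal, it reads this information from the gaps, and uses it to inspect regions in which few scenarios remain.

### First step: construction of the search

By Proposition 3, choose $(p,a)\in(0,1)^2$ with $\Phi(p,a)<0$ and $v>\max\{t,1\}$. Then $b<a$, which is equivalent to $b<a/v$. Choose $\rho$, and then $\kappa$, such that

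$$D(p\|a)<\rho<D(b\|a/v),\qquad \rho<\kappa(2-\theta)\,D\Big(\frac{1-\theta}{2-\theta}\,\Big\|\,\frac12\Big).\tag{14}$$

Choose a small $\eta>0$ and a large integer $n$, both independent of $d$, so that

$$L=\frac{(1-2\eta)d}{n+2\kappa}\qquad\text{satisfies}\qquad nvL>td.$$

Use $N=m^3$ cells. The *mass* of a set of cells is $m$ times its probability. Select disjoint blocks of cells, with masses as follows up to rounding:

- $G_0$ has mass $(q_1+\eta)d$;
- each of $G_1,\dots,G_n$ has mass $vL/a$;
- $G_{n+1}$ has mass $2\kappa L$.

This is possible because their total mass is $O(d)=o(m)$.

For every $w\in\{1,\dots,\lceil e^{\rho L}\rceil\}$ and $1\le i\le n$, draw subsets $X_i(w)$ and $Y_i(w)$ of $G_i$, including each cell with probability $a/v$ and $a$, respectively. Draw $X_{n+1}(w)\subset G_{n+1}$ with inclusion probability $1/2$. All these choices are independent.

The search first inspects $G_0$ in a fixed order. If it finds at least $(1-\theta/2)\eta d$ occupied cells there, it makes the forward pass. Otherwise it makes the backward pass.

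*Forward pass.* Set $w_0=1$. For $i=1,\dots,n+1$, inspect $X_i(w_{i-1})$, and let $O_i$ be its set of occupied cells. For $i\le n$, let $w_i$ be the least $w$ with

$$|O_i\cap Y_i(w)|=\lfloor p|O_i|\rfloor,\tag{15}$$

or $1$ if there is none.

*Backward pass.* Inspect all of $G_{n+1}$. For $i=n,\dots,1$, let $\hat w_i$ be the least $w$ for which $X_{i+1}(w)$ contains the fewest of the occupied cells just found in $G_{i+1}$, and inspect $Y_i(\hat w_i)$.

After either pass, the search inspects the cells outside all blocks, and then any others, in a fixed order. It always stops at the $d$-th occupied cell. Proposition 2 turns it into a program satisfying Assumption 1.

### Second step: behaviour of the cascade

All statements below hold with probability tending to one, jointly over the sample and the random sets. The number of blocks is fixed, so they hold simultaneously.

The scenarios occupy distinct cells, and the number in each block is asymptotic to its mass. The $q_1$ complete stages therefore remove scenarios from $G_0$ only, leaving $(1+o(1))\eta d$ there. The search on $S_{q_1}$ makes the forward pass.

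The index $w_{i-1}$ is independent of the random sets of block $i$. Thus $|O_i|\sim L$ for $i\le n$, and $|O_{n+1}|\sim\kappa L$. As $\eta d+(n+\kappa)L<(1-\eta)d$, the pass is completed, and the remaining support scenarios are found outside the blocks. Given $O_i$, the indices $w$ satisfy (15) independently, each with probability $\exp(-L(D(p\|a)+o(1)))$, by Stirling's formula. By (14), some index does.

Write $X_i=X_i(w_{i-1})$, $Y_i=Y_i(w_i)$ for $i\le n$, and $Y_{n+1}=G_{n+1}$. Of the random sets, the forward pass has examined only the $X_i$ and the intersections $Y_i(w)\cap O_i$. Given this information and the sample, each cell of $G_i\setminus O_i$ still belongs to $Y_i$ independently with probability $a$, for $i\le n$. Hence $Y_i$ has mass $(1+o(1))vL$, and the number of its occupied cells outside $O_i$ is asymptotic to

$$a(v/a-1)L=(1-b)L.$$

None of these cells holds a scenario of $\operatorname{supp}(S_{q_1})$.

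The uniformly random set $\bar R$ removes a fraction $\theta+o(1)$ of the scenarios remaining in $G_0$, and of those in each $O_i\cap Y_i$. The final search therefore makes the backward pass. Let $O_i'$ be the set of cells of $Y_i$ that are still occupied. Then

$$|O_i'|\sim L,\qquad |O_i'\cap X_i|\sim(1-\theta)pL=bL\qquad(i\le n),$$

$$|O'_{n+1}|\sim(2-\theta)\kappa L,\qquad|O'_{n+1}\cap X_{n+1}|\sim(1-\theta)\kappa L.$$

The sets $X_i(w)$ with $w\ne w_{i-1}$ have not been used to define $\bar R$ or any $O_i'$, so they retain their original distribution. For $i\le n$, the Chernoff bound and $b<a/v$ show that each of them satisfies

$$|O_i'\cap X_i(w)|\le|O_i'\cap X_i|$$

with probability at most $\exp(-L(D(b\|a/v)-o(1)))$. For $i=n+1$, the same holds with $D(b\|a/v)$ replaced by the last expression in (14). By (14) and a union bound over $w$, the index $w_{i-1}$ is the unique minimiser of $|O_i'\cap X_i(w)|$ in every block. Downward induction gives $\hat w_i=w_i$ for all $i$.

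Up to the end of the backward pass, the number of scenarios found is asymptotic to

$$(1-\theta)\eta d+nL+(2-\theta)\kappa L<(1-\eta)d.$$

So this pass is also completed, and the final search inspects $G_0,Y_1,\dots,Y_n$. The occupied cells that it finds have total mass $dm/N=o(1)$. By Proposition 2,

$$\frac{mV(x^\star(S))}{d}\ge q_1+\eta+\frac{nvL}{d}-o(1)>q_1+t+\frac\eta2.$$

Thus $V(x^\star(S))>\epsilon$ with probability tending to one. By averaging, for each $d$ some fixed choice of the sets $X_i(w),Y_i(w)$ achieves at least this probability over the sample alone. Hence $\beta\to1$. ■
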